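# Parametrized Safe Reinforcement Learning with Exactly Zero Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the duality gap of safe reinforcement learning with $m$ constraints when the policy is restricted to a parametric class. Paternain, Calvo-Fullana, Chamon and Ribeiro bounded this gap by a multiple of the approximation error $\epsilon$ of the class. We improve on the linear dependence in three ways. (i) With finitely many actions, the gap is exactly zero once $\epsilon<2y/(m+1)$, where $y^{m+1}+y=1$. This holds for log-linear policies, and for softmax networks after widening them by a factor $m+1$. The threshold does not depend on the system, the discount factor or the safety level, and it cannot be increased. (ii) For Gaussian policies the gap is of order $\epsilon^2$, and this order is optimal. (iii) Under density and curvature conditions, a sufficiently accurate convex class of Gaussian policies has zero gap even if it contains no optimal policy.

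## I. Introduction

A learned controller is only useful in a physical system if it meets the safety specification. Primal-dual methods enforce such specifications by adding them to the reward with adjustable weights. They are justified to the extent that the constrained problem and its dual have the same value.

### A. Duality for parametrized policies

Over all stochastic policies, a strictly feasible constrained Markov decision process (MDP) has no duality gap [1]–[3]. For a parametric class this can fail. The main duality result of Paternain et al. [1, Theorem 4] states that a class approximating every policy within $\epsilon$ has a gap of order $\epsilon$. To our knowledge this order has not been improved. Recent extensions to language model alignment [4, Theorem 1] and risk-averse learning [5] retain an approximation term, as do guarantees for policy gradient methods with function approximation [6].

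The linear term arises because the constraints are first tightened by a multiple of $\epsilon$, and the optimal policy of the tightened problem is then approximated. We avoid tightening. Instead we construct a continuous family of parametrized policies, one for each multiplier, that nearly maximize the Lagrangian. A fixed point argument shows that one member is exactly feasible (Section III). Approximation errors then matter only when they put probability on suboptimal actions.

For softmax policies such errors can be removed by adding the logits of $m+1$ approximants and lowering the temperature. We determine the exact accuracy at which this becomes possible (Section IV). For Gaussian policies the errors are of second order, and under curvature they leave no gap at all (Section V).

### B. Alternative approaches to closing the gap

One can obtain exact duality by drawing one of $m+1$ policies at the start of an episode and remembering the draw [7]. Another remedy is to update the multipliers during execution [8]. Both add memory to the controller, whereas our policies are stationary.

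In atomless MDPs, the class of all deterministic policies has zero gap [9], [10], but it is infinite dimensional. Zeng, Doan and Romberg [11] derive a minimax theorem for finite MDPs from connectedness of superlevel sets. Their networks have at least twice as many first-layer units as there are states.

Several of our tools are classical. For one constraint, randomizing at each step between two Lagrangian maximizers goes back to Beutler and Ross [12]. Lemma 2 uses the Hartman–Stampacchia argument [13], and Lemma 3 is the partition of unity used in selection theorems such as Browder's [14]. Products of experts are due to Hinton [15], and logit mixing has been used for multi-objective fine-tuning [16]. The contributions here are Theorems 1–4, Proposition 1, and the sharp inequality in Lemma 4.

## II. Problem Formulation

Consider an MDP with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, initial distribution $\mu$, transition kernel $p(\cdot|s,a)$ and discount factor $\gamma\in(0,1)$. The reward $r$ is Borel and bounded, and we rescale it to $[0,1]$. A policy is a Borel stochastic kernel $\pi(\cdot|s)$. Given Borel safe sets $\mathcal S_1,\dots,\mathcal S_m$ with $m\ge1$, let

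$$V(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad U_i(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\mathbb 1(s_t\in\mathcal S_i).$$

For a class of policies $\Pi$, the safe learning problem is

$$P(\Pi)=\sup\{V(\pi):\pi\in\Pi,\ U_i(\pi)\ge c_i,\ i=1,\dots,m\}.\tag{1}$$

If $c_i=(1-\gamma)^{-1}-\delta_i\gamma^{T_i}$, a feasible policy stays in $\mathcal S_i$ through time $T_i$ with probability at least $1-\delta_i$ [1, Theorem 2]. Our results allow arbitrary thresholds $c$.

The Lagrangian is $\mathcal L(\pi,\lambda)=V(\pi)+\lambda^\top(U(\pi)-c)$. The dual function and dual value are

$$d_\Pi(\lambda)=\sup_{\pi\in\Pi}\mathcal L(\pi,\lambda),\qquad D(\Pi)=\inf_{\lambda\in\mathbb R^m_+}d_\Pi(\lambda).$$

For the class of all policies we write $P^\star$, $d$ and $D^\star$. Weak duality gives

$$P(\Pi)\le D(\Pi)\le D^\star,\qquad P(\Pi)\le P^\star\le D^\star.\tag{2}$$

As in [1], we assume throughout that some policy satisfies all the constraints strictly.

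**Definition 1** ([1]). The class $\Pi$ is *$\epsilon$-universal* if every policy $q$ admits $\pi\in\Pi$ with $\|\pi(\cdot|s)-q(\cdot|s)\|_1\le\epsilon$ for all $s$.

For such classes, [1, Theorem 4] states that

$$D(\Pi)-P(\Pi)\le(1+\|\lambda^\star_\epsilon\|_1)\,\frac{\epsilon}{1-\gamma}.\tag{3}$$

Here $\lambda_\epsilon^\star$ is an optimal multiplier of the unparametrized problem with thresholds raised by $\epsilon/(1-\gamma)$. Two remarks help to compare (3) with what follows.

*Remark 1.* Since $U_i\le1/(1-\gamma)$, with the safety thresholds above the bound (3) is finite only if $\epsilon\le(1-\gamma)\delta_i\gamma^{T_i}$. Also, the proof of (3) omits a factor $1/(1-\gamma)$ when passing from normalized occupation measures to values. Restoring it gives the power $(1-\gamma)^{-2}$ that appears below. We do not use (3).

*Remark 2.* Definition 1 is demanding in continuous spaces. A deterministic action is at distance $2$ from every Lebesgue density, so policies with such densities cannot meet it for $\epsilon<2$. On a connected state space, policies continuous in $s$ cannot approximate a nonconstant deterministic policy within $\epsilon<1$. We therefore treat Definition 1 for finite action sets, and give weaker hypotheses suited to continuous states and actions.

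## III. From Lagrangian Maximizers to Safe Policies

Let $V_\lambda$ and $Q_\lambda$ be the optimal value and action-value functions for the reward $r_\lambda=r+\sum_i\lambda_i\mathbb 1_{\mathcal S_i}$. Define the Bellman gap

$$\Delta_\lambda(s,a)=V_\lambda(s)-Q_\lambda(s,a)\ge0,\qquad \Delta_\lambda(s,\pi)=\int\Delta_\lambda(s,a)\,\pi(da|s).$$

In both settings of this paper, the supremum in Bellman's equation can be taken over a fixed countable set of actions. Hence these functions are Borel, nearly greedy Borel policies exist, and $d(\lambda)=\int V_\lambda\,d\mu-\lambda^\top c$. We call $d(\lambda)-\mathcal L(\pi,\lambda)$ the *regret* of $\pi$ at $\lambda$.

Only nearly optimal multipliers will matter. Fix any $\beta>0$ and set

$$\Lambda=\{\lambda\in\mathbb R^m_+:d(\lambda)\le D^\star+\beta\},\qquad \bar\lambda=\max_{\lambda\in\Lambda}\|\lambda\|_1,\qquad G=\frac{1+\bar\lambda}{1-\gamma}.$$

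The function $d$ is convex and Lipschitz, and strict feasibility makes it coercive. Thus $\Lambda$ is compact and convex, and it contains a minimizer $\lambda^\star$ of $d$. For $\lambda\in\Lambda$, both $Q_\lambda$ and $\Delta_\lambda$ take values in $[0,G]$.

Finally, let $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t\in\cdot)$ be the occupation measure. For $g\ge0$ write $\langle g\rangle=\sup_\pi\int g\,d\rho^\pi$. The first lemma collects standard facts, including the performance difference identity [17].

**Lemma 1.** For all policies $\pi,\pi'$ and multipliers $\lambda,\lambda'$:

(i) $d(\lambda)-\mathcal L(\pi,\lambda)=(1-\gamma)^{-1}\int\Delta_\lambda(s,\pi)\,\rho^\pi(ds)$.

(ii) $|\Delta_\lambda-\Delta_{\lambda'}|\le2\|\lambda-\lambda'\|_1/(1-\gamma)$.

(iii) For $J\in\{V,U_1,\dots,U_m\}$,

$$|J(\pi)-J(\pi')|\le(1-\gamma)^{-2}\int\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\,\rho^\pi(ds).$$

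*Proof.* See Appendix A. ∎

Call a family $(\pi_\lambda)_{\lambda\in\Lambda}$ *continuous* if $U(\pi_\lambda)$ is continuous in $\lambda$. By Lemma 1(iii) and dominated convergence, it suffices that the law of the action at each state is continuous in total variation.

**Lemma 2.** Let $(\pi_\lambda)_{\lambda\in\Lambda}$ be a continuous family such that $\pi_\lambda$ has regret less than $\beta$ at $\lambda$. Then, for some $\lambda\in\Lambda$, the policy $\pi_\lambda$ is feasible and $V(\pi_\lambda)=\mathcal L(\pi_\lambda,\lambda)$.

*Proof.* Put $g(\lambda)=U(\pi_\lambda)-c$. By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_\Lambda(\lambda-g(\lambda))$ has a fixed point $\lambda$. It satisfies

$$(\lambda'-\lambda)^\top g(\lambda)\ge0\quad\text{for all }\lambda'\in\Lambda.\tag{4}$$

Taking $\lambda'=\lambda^\star$ gives $\mathcal L(\pi_\lambda,\lambda)\le\mathcal L(\pi_\lambda,\lambda^\star)\le D^\star$, so $d(\lambda)<D^\star+\beta$. Therefore (4) holds for every $\lambda'\in\mathbb R^m_+$ close enough to $\lambda$. Increasing one coordinate at a time gives $g(\lambda)\ge0$. Shrinking $\lambda$ toward the origin gives $\lambda^\top g(\lambda)\le0$. Hence $\lambda^\top g(\lambda)=0$. ∎

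We build continuous families by interpolating between finitely many policies, using at most $m+1$ at a time.

**Lemma 3.** For each $\lambda\in\Lambda$, let $O_\lambda$ be a neighborhood of $\lambda$ in $\Lambda$. There are finitely many points $\lambda_j\in\Lambda$ and continuous functions $\psi_j:\Lambda\to[0,1]$ summing to one, with two properties. At each $\lambda$ at most $m+1$ of the $\psi_j$ are positive, and $\psi_j(\lambda)>0$ implies $\lambda\in O_{\lambda_j}$.

*Proof.* See Appendix A. ∎

We say that the index $j$ is *active* at $\lambda$ if $\psi_j(\lambda)>0$.

## IV. Safe Learning Has (Exactly) Zero Duality Gap

In this section $\mathcal A$ is finite and $\mathcal S$ is arbitrary. Policies in $\Pi$ give positive probability to every action, as softmax policies do.

### A. The case of softmax policies

Let $\Pi^{(k)}$ be the class of products of $k$ experts,

$$\pi(a|s)\propto\prod_{j=1}^k\pi_j(a|s)^{t_j},\qquad \pi_j\in\Pi,\quad t_j\ge0.\tag{5}$$

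The exponents do not depend on the state. If the logits form a linear space, as with fixed radial basis functions or kernels, then $\Pi^{(k)}=\Pi$. If the logits are computed by a network with a linear last layer, then $\Pi^{(k)}$ is contained in the same architecture with hidden layers $k$ times as wide.

We will only need to approximate a small family of policies. Let $\phi_\lambda(s)$ be the first maximizer of $Q_\lambda(s,\cdot)$ in a fixed ordering of $\mathcal A$. A *target* is a policy

$$q(\cdot|s)=\sum_{j=0}^m\alpha_j\,\delta_{\phi_{\lambda_j}(s)},$$

where $\lambda_j\in\Lambda$ and $\alpha$ is a probability vector.

**Definition 2.** The class $\Pi$ is *$(\epsilon,\eta)$-adequate* if every target $q$ admits $\pi\in\Pi$ and a Borel set $E$ such that $\langle\mathbb 1_E\rangle\le\eta$ and $\|\pi(\cdot|s)-q(\cdot|s)\|_1\le\epsilon$ for all $s\notin E$.

An $\epsilon$-universal class is $(\epsilon,0)$-adequate. The exceptional set allows continuous policies to approximate discontinuous targets.

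Let $y_m\in(1/2,1)$ solve $y^{m+1}+y=1$, and define

$$\epsilon_m=\frac{2y_m}{m+1}.\tag{6}$$

Then $1/(m+1)<\epsilon_m<2/(m+1)$. For instance, $\epsilon_1=(\sqrt5-1)/2$, $\epsilon_2\approx0.455$ and $\epsilon_5\approx0.259$. This constant comes from the following inequality.

**Lemma 4.** Let $q$ be a distribution on $\mathcal A$ with at most $m+1$ atoms. There is a distribution $w$ on the support of $q$ such that every positive distribution $\pi$ with $\|\pi-q\|_1\le\epsilon_m$ satisfies

$$\sum_a w(a)\log\pi(a)\ge\log(\epsilon_m/2).$$

*Proof.* See Appendix B. ∎

Because $w$ does not depend on $\pi$, the inequality is preserved when logits are averaged. This yields the main result.

**Theorem 1.** Let $\epsilon<\epsilon_m$.

(i) If $\Pi$ is $\epsilon$-universal, then

$$P(\Pi^{(m+1)})=D(\Pi^{(m+1)})=P^\star.$$

(ii) More generally, suppose that $\Pi$ is $(\epsilon,\eta)$-adequate and that

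$$\Gamma:=\frac{(m+1)(1+\bar\lambda)\,\eta}{(1-\gamma)^2}<\beta.$$

Then $D^\star-\Gamma\le P(\Pi^{(m+1)})\le D(\Pi^{(m+1)})\le D^\star$.

Both conclusions also hold for every class containing $\Pi^{(m+1)}$.

*Proof.* By (2), it suffices to prove the first inequality in (ii). Fix $\delta>0$, $t>0$ and $\epsilon'\in(\epsilon,\epsilon_m)$.

We first construct a continuous family of targets. Apply Lemma 3 to the $\ell_1$ balls of radius $(1-\gamma)\delta/2$, and set

$$q_\lambda(\cdot|s)=\sum_j\psi_j(\lambda)\,\delta_{\phi_{\lambda_j}(s)}.$$

Each $q_\lambda$ is a target, and $\lambda\mapsto q_\lambda(\cdot|s)$ is continuous uniformly in $s$. By Lemma 1(ii),

$$\Delta_\lambda(s,a)\le\delta\quad\text{whenever }q_\lambda(a|s)>0.\tag{7}$$

Next we approximate these targets. For each $\lambda$, take the policy and exceptional set that Definition 2 provides for $q_\lambda$. Apply Lemma 3 again, now to the neighborhoods

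$$O_\lambda=\{\lambda':\ \sup_s\|q_{\lambda'}(\cdot|s)-q_\lambda(\cdot|s)\|_1<\epsilon'-\epsilon\}.$$

This gives weights $\chi_l$, policies $\pi_l\in\Pi$ and sets $E_l$. Define

$$f_\lambda(s,a)=\sum_l\chi_l(\lambda)\log\pi_l(a|s),\qquad \pi_\lambda(a|s)\propto e^{t f_\lambda(s,a)}.$$

This is a continuous family in $\Pi^{(m+1)}$.

To bound its regret, fix $\lambda$ and let $E$ be the union of the active sets $E_l$. Then $\langle\mathbb 1_E\rangle\le(m+1)\eta$. For $s\notin E$, every active $\pi_l(\cdot|s)$ is within $\epsilon'$ of $q_\lambda(\cdot|s)$. With $w$ given by Lemma 4,

$$\max_a f_\lambda(s,a)\ge\sum_a w(a)f_\lambda(s,a)\ge\log(\epsilon_m/2).$$

If $q_\lambda(b|s)=0$, then every active expert has $\pi_l(b|s)\le\epsilon'/2$, so $f_\lambda(s,b)\le\log(\epsilon'/2)$. It follows that $\pi_\lambda(b|s)\le(\epsilon'/\epsilon_m)^t$. Together with (7), this gives for all $s$

$$\Delta_\lambda(s,\pi_\lambda)\le\delta+G|\mathcal A|(\epsilon'/\epsilon_m)^t+G\,\mathbb 1_E(s).$$

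By Lemma 1(i), the regret of $\pi_\lambda$ at $\lambda$ is at most

$$\Gamma'=\Gamma+\frac{\delta+G|\mathcal A|(\epsilon'/\epsilon_m)^t}{1-\gamma}.$$

For small $\delta$ and large $t$ we have $\Gamma'<\beta$. Lemma 2 then provides a feasible $\pi_\lambda$ with $V(\pi_\lambda)\ge d(\lambda)-\Gamma'\ge D^\star-\Gamma'$. Letting $\delta\to0$ and $t\to\infty$ finishes the proof. ∎

Part (i) has the approximation hypothesis of (3), and replaces its right-hand side by zero. The required accuracy depends only on the number of constraints. With $\gamma=0.95$ and $\delta_i=10^{-3}$, the values used in [1], the bound (3) is infinite for $\epsilon>5\times10^{-5}$. With five constraints, Theorem 1 gives zero gap at $\epsilon=0.25$. In part (ii), the error $\epsilon$ does not enter the bound at all.

The construction uses low temperatures, so it needs unbounded output weights. The supremum in (1) need not be attained.

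### B. The threshold and the number of experts are optimal

Neither constant in Theorem 1(i) can be improved.

**Theorem 2.** For every $m\ge1$ and $\gamma\in(0,1)$, there is a finite problem with $m$ constraints for which the following hold.

(i) For every $\epsilon>\epsilon_m$, some $\epsilon$-universal class $\Pi$ satisfies $\Pi^{(k)}=\Pi$ for all $k$, and $P(\Pi)<D(\Pi)$.

(ii) For every $\epsilon>0$, some $\epsilon$-universal class $\Pi$ satisfies $P(\Pi^{(m)})<D(\Pi^{(m)})$.

In both cases $\Pi$ contains a strictly feasible policy.

*Proof.* Let $n=m+1$, $y=y_m$ and $H=\gamma/(1-\gamma)$. The actions are $0,\dots,m$ and $b$. From the initial state, each action leads to its own absorbing state. The reward is one in the state reached by action $0$ and zero elsewhere. The set $\mathcal S_i$ consists of the state reached by action $i$, and $c_i=H/n$.

We identify a policy with its distribution at the initial state, and allow all positive distributions at the other states. Then $V=H\pi(0)$ and $U_i=H\pi(i)$. The unique optimum is the uniform distribution $u$ on $\{0,\dots,m\}$. The uniform distribution on $\{1,\dots,m\}$ is strictly feasible.

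If the closure of a class contains all point masses, its dual value is $D^\star\ge P^\star$. If the closure omits $u$, compactness shows that its primal value is below $P^\star$. We arrange both properties.

(i) Let $\Pi$ consist of the positive distributions with

$$\pi(b)^n\ge\prod_{a=0}^m\pi(a).\tag{8}$$

This is a homogeneous linear inequality in the logits, so $\Pi^{(k)}=\Pi$.

Every distribution satisfying (8) lies in the closure of $\Pi$. Indeed, if the product is positive, the distribution is already in $\Pi$. Otherwise, add $\delta$ to $\pi(b)$ and $\delta^{n+1}$ to each other coordinate, and normalize. The result is in $\Pi$ for small $\delta$. The closure therefore contains the point masses and the strictly feasible distribution above, but not $u$.

Given any distribution $q$, let $q_{\min}\le1/n$ be its smallest coordinate among $0,\dots,m$. Move mass $\min\{q_{\min},y/n\}$ from that coordinate to $b$. If $q_{\min}\le y/n$, the product in (8) becomes zero. Otherwise, by the arithmetic-geometric mean inequality, it becomes

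$$\Big(1-\frac{y}{n\,q_{\min}}\Big)\prod_{a=0}^m q(a)\le\frac{1-y}{n^n}=\Big(\frac yn\Big)^n.$$

In both cases (8) holds. Thus $q$ is within $\epsilon_m$ of the closure, and $\Pi$ is $\epsilon$-universal for every $\epsilon>\epsilon_m$.

(ii) Choose a finite set $F\subset\mathbb R^{m+2}$ of logit vectors whose distributions form a net of radius less than $\min\{\epsilon,1\}$ and include a strictly feasible one. After a small perturbation, any $m$ distinct elements of $F$ form a basis together with $\mathbf 1$ and the coordinate vector $e_b$. Let $\Pi$ be the corresponding class.

A distribution at distance less than one from a point mass converges to it under increasing powers. So the closure of $\Pi^{(m)}$ contains all point masses.

Suppose that $\pi_\nu\to u$ with $\pi_\nu\in\Pi^{(m)}$. Along a subsequence, the vectors $\log\pi_\nu$ lie in a single subspace spanned by $\mathbf 1$ and $m$ elements of $F$. But $\log\pi_\nu/\log\pi_\nu(b)\to e_b$, which is not in that subspace. Hence the closure omits $u$. ∎

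These examples also show that Theorem 1 does not follow from density of products in the set of all policies. The class (8) built for $m'\ge2m+1$ constraints is closed under products and is not dense. Yet $\epsilon_{m'}<\epsilon_m$, so it has zero gap in every strictly feasible problem with $m$ constraints on the same spaces.

## V. Gaussian Policies

We now consider the type of policy used in the experiments of [1]. The action is $a=z+\xi\in\mathbb R^\ell$, where the controller chooses $z$ and $\xi$ is Gaussian with fixed nonsingular covariance. After a change of coordinates, $\xi\sim\mathcal N(0,I)$. Saturation of the actions can be included in $r$ and $p$.

Averaging over $\xi$ gives an MDP whose action is $z$. In this section, strict feasibility, $D^\star$ and the objects of Section III refer to that MDP. Gaussian averages of bounded functions are continuous in $z$, so rational $z$ suffice in Bellman's equation.

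Let $\mathcal F$ be a set of bounded Borel maps from $\mathcal S$ to $\mathbb R^\ell$. We write $\pi_f$ for the Gaussian policy with mean $f$.

### A. The gap is quadratic in the approximation error

The noise makes the Bellman gap smooth, even when the rewards and dynamics are only measurable.

**Lemma 5.** For $\lambda\in\Lambda$ and $s\in\mathcal S$, the function $z\mapsto\sqrt{\Delta_\lambda(s,z)}$ is Lipschitz with constant $\sqrt G/2$.

*Proof.* See Appendix C. ∎

Suppose that for each $\lambda\in\Lambda$ there is a Borel map $z_\lambda$ such that $z_\lambda(s)$ maximizes $Q_\lambda(s,\cdot)$. Define $\|f\|_\rho=\langle|f|^2\rangle^{1/2}$, which is at most the uniform norm, and let

$$\epsilon=\sup_{\lambda\in\Lambda}\ \inf_{f\in\mathcal F}\|f-z_\lambda\|_\rho.$$

**Theorem 3.** Suppose that

$$\Gamma:=\frac{(1+\bar\lambda)\,\epsilon^2}{4(1-\gamma)^2}<\beta.$$

Then $D^\star-\Gamma\le P(\Pi)\le D(\Pi)\le D^\star$ in each of the following cases.

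(i) The class $\Pi$ contains every policy $\sum_{j=0}^m\alpha_j\pi_{f_j}$, where $f_j\in\mathcal F$ and $\alpha$ is a probability vector.

(ii) The map $\lambda\mapsto z_\lambda$ is continuous in $\|\cdot\|_\rho$, and $\Pi$ contains $\pi_f$ for every convex combination $f$ of $m+1$ elements of $\mathcal F$.

*Proof.* Take $\epsilon'>\epsilon$ such that $\Gamma'=G\epsilon'^2/(4(1-\gamma))<\beta$. For each $\lambda$, choose $f_\lambda\in\mathcal F$ with $\|f_\lambda-z_\lambda\|_\rho<\epsilon'$. Since $\Delta_\lambda(s,z_\lambda(s))=0$, Lemma 5 gives

$$\langle\Delta_\lambda(\cdot,f(\cdot))\rangle\le\frac G4\,\|f-z_\lambda\|_\rho^2\quad\text{for every }f.\tag{9}$$

In case (i), let

$$O_\lambda=\{\lambda':\langle\Delta_{\lambda'}(\cdot,f_\lambda(\cdot))\rangle<G\epsilon'^2/4\}.$$

This is a neighborhood of $\lambda$ by (9) and Lemma 1(ii). Apply Lemma 3 and put $\pi_\lambda=\sum_j\psi_j(\lambda)\pi_{f_{\lambda_j}}$. By Lemma 1(i) and convexity of $\langle\cdot\rangle$, its regret at $\lambda$ is at most $\Gamma'$.

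In case (ii), apply Lemma 3 to $O_\lambda=\{\lambda':\|f_\lambda-z_{\lambda'}\|_\rho<\epsilon'\}$. Let $\pi_\lambda$ have mean $\sum_j\psi_j(\lambda)f_{\lambda_j}$. This mean is within $\epsilon'$ of $z_\lambda$, so by (9) the regret is again at most $\Gamma'$.

Both families are continuous. Lemma 2 gives $P(\Pi)\ge D^\star-\Gamma'$, and we let $\epsilon'\downarrow\epsilon$. ∎

The total variation distance between nearby Gaussians is proportional to the distance between their means. The argument behind (3) would therefore give order $\epsilon$ here. When the mean is linear in the parameters, case (ii) requires no enlargement of the class. The dependence on both $\epsilon$ and $\gamma$ is optimal.

**Proposition 1.** There is an absolute constant $\kappa_0>0$ with the following property. For each $\gamma\in[1/2,1)$, there are instances of Theorem 3(ii) with $m=1$, a linear space $\mathcal F$, $\bar\lambda\le1/\kappa_0$ and arbitrarily small $\epsilon>0$, such that $\Pi=\{\pi_f:f\in\mathcal F\}$ satisfies

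$$D(\Pi)-P(\Pi)\ge\frac{\kappa_0\,\epsilon^2}{(1-\gamma)^2}.$$

*Proof.* See Appendix D. ∎

### B. Zero gap despite approximation error

So far we have bounded the gap by comparing $P(\Pi)$ with $D^\star$. The gap can also vanish when these two values differ. Let $\mathcal F$ be convex, let $\Pi=\{\pi_f:f\in\mathcal F\}$, and assume the following.

**(A1)** There is $C\ge1$ such that $p(\cdot|s,a)\le C\mu$ for all $s,a$.

**(A2)** There is $\tau\in(0,G]$ such that, for every $\lambda\in\Lambda$ and $s\in\mathcal S$, the function $Q_\lambda(s,\cdot)$ is $\tau$-strongly concave on a convex set $Z_\lambda(s)$. This set contains $f(s)$ whenever $f\in\mathcal F$ and $\pi_f$ has regret less than $\beta$ at $\lambda$.

Assumption (A2) concerns only the region used by nearly optimal means. A related concavity assumption appears in [10]. It does not by itself make the Lagrangian concave in $f$, because the occupation measure also depends on $f$. However, that dependence is weak when the regret is below

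$$\Gamma_0=\min\Big\{\beta,\ \frac{\tau^2(1-\gamma)^3}{64\,C^3G}\Big\}.$$

**Lemma 6.** Assume (A1) and (A2). Let $f_+,f_-\in\mathcal F$ give policies with regret less than $\Gamma_0$ at $\lambda\in\Lambda$, and let $f_0=(f_++f_-)/2$. Then

$$\mathcal L(\pi_{f_0},\lambda)\ge\frac{\mathcal L(\pi_{f_+},\lambda)+\mathcal L(\pi_{f_-},\lambda)}2+\frac\tau{16}\|f_+-f_-\|^2_{L^2(\mu)}.$$

*Proof.* See Appendix E. ∎

**Theorem 4.** Assume (A1) and (A2). If $\sup_{\lambda\in\Lambda}(d(\lambda)-d_\Pi(\lambda))<\Gamma_0$, then $P(\Pi)=D(\Pi)$.

*Proof.* Take $\delta>0$ with $\sup_\Lambda(d-d_\Pi)+\delta<\Gamma_0$. For each $\lambda\in\Lambda$, choose $f_\lambda\in\mathcal F$ with $\mathcal L(\pi_{f_\lambda},\lambda)>d_\Pi(\lambda)-\delta$. Since $d_\Pi$ is Lipschitz, the same $f_\lambda$ satisfies this inequality at all nearby multipliers. Apply Lemma 3 to these neighborhoods, and let $\pi_\lambda\in\Pi$ have mean $\sum_j\psi_j(\lambda)f_{\lambda_j}$.

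The midpoint of two active means has Lagrangian at most $d_\Pi(\lambda)$. Lemma 6 therefore shows that the two means are within $4\sqrt{\delta/\tau}$ in $L^2(\mu)$. The mean of $\pi_\lambda$ is then within the same distance of every active mean.

Now $\rho^\pi\le C\mu$ by (A1), and $\|\mathcal N(z,I)-\mathcal N(z',I)\|_1\le|z-z'|$ by Pinsker's inequality. Applying Lemma 1(iii) to the laws of the action $a$ gives

$$\mathcal L(\pi_\lambda,\lambda)\ge d_\Pi(\lambda)-\delta',\qquad \delta'=\delta+\frac{4CG}{1-\gamma}\sqrt{\delta/\tau}.$$

For small $\delta$, this continuous family has regret less than $\beta$. Lemma 2 provides a feasible member with $V(\pi_\lambda)\ge d_\Pi(\lambda)-\delta'\ge D(\Pi)-\delta'$. Let $\delta\to0$. ∎

By (9), the accuracy condition holds whenever $G\epsilon^2/(4(1-\gamma))<\Gamma_0$. A fixed positive accuracy is thus enough for exact duality with continuous states and actions.

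## VI. Conclusions

The duality gap of parametrized safe learning need not be proportional to the approximation error. For softmax classes closed under products of $m+1$ experts, it is zero below the sharp threshold $\epsilon_m$. For Gaussian policies it is quadratic under the conditions of Theorem 3, and zero under those of Theorem 4. The policies obtained are stationary and satisfy the constraints exactly, so the safety guarantee of [1, Theorem 2] applies without further tightening.

These are results about optimal values. They do not say that an arbitrary Lagrangian maximizer is feasible, and the fixed point argument does not provide an efficient algorithm.

## Appendix

### A. Proofs of Lemmas 1 and 3

For a bounded reward $g$ and a bounded function $W$, telescoping gives

$$\mathbb E_\pi\sum_t\gamma^tg(s_t,a_t)-\int W\,d\mu=\frac1{1-\gamma}\iint\Big[g(s,a)+\gamma\int W\,dp(\cdot|s,a)-W(s)\Big]\pi(da|s)\,\rho^\pi(ds).$$

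Taking $g=r_\lambda$ and $W=V_\lambda$ proves Lemma 1(i). For (iii), let $g$ be the reward defining $J$, and let $W$ be its value function under $\pi'$. The bracket is bounded by $1/(1-\gamma)$ in absolute value and has mean zero under $\pi'(\cdot|s)$, which gives the claim. For (ii), note that $|r_\lambda-r_{\lambda'}|\le\|\lambda-\lambda'\|_1$. Hence $V_\lambda$ and $Q_\lambda$ each change by at most $\|\lambda-\lambda'\|_1/(1-\gamma)$.

For Lemma 3, let $\delta$ be a Lebesgue number of the cover of $\Lambda$ by the interiors of the $O_\lambda$. Triangulate a cube containing $\Lambda$ into simplices of diameter less than $\delta/2$. Let $\psi_j$ be the piecewise affine barycentric coordinate of vertex $j$, discarding those that vanish on $\Lambda$. These functions sum to one, and at most $m+1$ are positive at any point. The set $\{\psi_j>0\}\cap\Lambda$ has diameter less than $\delta$, so it lies in some $O_{\lambda_j}$. ∎

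### B. Proof of Lemma 4

Define $h(u)=0$ on $[0,1]$, and

$$h(u)=\frac{\log u}{\log u-\log(u-1)}\quad\text{for }u>1.$$

We first show that $h$ is convex. For $u>1$, write $v=u-1$, $A=\log u$ and $M=\log(u/v)$. Differentiating twice gives

$$u^2v^2M^3\,h''(u)=Mv(2-Mv)-A\big(M(2v+1)-2\big).$$

We have $0<Mv<1$ and $0<A<v$. The right-hand side is affine in $A$. It is positive at $A=0$, and at $A=v$ it equals $v(M+2)(1-Mv)>0$. Hence $h''>0$ on $(1,\infty)$. Since $h>0$ there and $h(1+)=0$, the function is also nondecreasing, and its extension by zero is convex.

Let $n=m+1$, $y=y_m$, $x=y/n=\epsilon_m/2$ and $u_a=q(a)/x$. At most $n$ of the $u_a$ are nonzero, and they sum to $n/y$. Jensen's inequality and the identity $1-y=y^n$ give

$$\sum_a h(u_a)\ge n\,h(1/y)=n\,\frac{\log y}{\log(1-y)}=1.\tag{10}$$

In particular, $I=\{a:u_a>1\}$ is nonempty. For $a\in I$ put $M_a=\log(u_a/(u_a-1))$. Let $W=\sum_{a\in I}1/M_a$, and define $w(a)=1/(WM_a)$ on $I$ and $w(a)=0$ elsewhere.

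Suppose that $\|\pi-q\|_1\le2x$. The numbers $\sigma_a=(q(a)-\pi(a))_+/x$ sum to at most one. For $a\in I$, concavity of the logarithm gives

$$\log\frac{\pi(a)}x\ge\log(u_a-\sigma_a)\ge\log u_a-\sigma_aM_a.$$

Averaging with the weights $w$ and using (10),

$$\sum_aw(a)\log\frac{\pi(a)}x\ge\frac1W\Big(\sum_{a\in I}h(u_a)-\sum_{a\in I}\sigma_a\Big)\ge0.\qquad∎$$

### C. Proof of Lemma 5

Fix $\lambda$ and $s$, and write $\Delta(z)=\Delta_\lambda(s,z)$. We have $Q_\lambda(s,z)=\mathbb E\,g(z+\xi)$ for a Borel function $g$ with values in $[0,G]$. For a unit vector $u$, differentiating the Gaussian density gives

$$|u^\top\nabla^2\Delta(z)\,u|=\big|\mathbb E\big[(g(z+\xi)-G/2)((u^\top\xi)^2-1)\big]\big|\le\frac G2,$$

because $\mathbb E|\xi_1^2-1|=4/\sqrt{2\pi e}<1$. By Taylor's theorem,

$$0\le\Delta\big(z-2\nabla\Delta(z)/G\big)\le\Delta(z)-|\nabla\Delta(z)|^2/G.$$

Hence $|\nabla\sqrt{\Delta+\delta}|\le\sqrt G/2$ for every $\delta>0$. Let $\delta\to0$. ∎

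### D. Proof of Proposition 1

Actions are scalar. There are three initial states $s_1,s_2,s_3$ with probabilities $\alpha_1=\alpha_2=\alpha\le1/4$ and $\alpha_3=1-2\alpha$. They are unsafe and give no reward. There are also four absorbing states, each labeled by a reward bit and a safety bit. Define

$$\begin{aligned}v_1&=\cos z-\sin z,&u_1&=\sin z,\\ v_2&=-\tfrac12\cos2z,&u_2&=0,\\ v_3&=-2u_3-u_3^2,&u_3&=1-\cos z.\end{aligned}$$

Gaussian averaging multiplies frequency $j$ by $e^{-j^2/2}$. So these functions are the averages of trigonometric polynomials $\tilde v_l,\tilde u_l$. From $s_l$ under action $a$, draw the two bits independently with means $1/2+\kappa\tilde v_l(a)$ and $1/2+\kappa\tilde u_l(a)$. Here $\kappa>0$ is an absolute constant small enough for these to be probabilities.

Put $H=\gamma/(1-\gamma)$, $c=H/2$ and $\beta=H$. A Gaussian policy with mean $z_l$ at $s_l$ has

$$V=\frac H2+\kappa H\sum_l\alpha_lv_l(z_l),\qquad U-c=\kappa H\sum_l\alpha_lu_l(z_l).$$

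Choosing $z_1=z_2=0$ and $u_3=2$ gives $U-c\ge\kappa H$, so $d(\lambda)\ge\kappa H\lambda$. Since $D^\star\le d(0)\le H$, it follows that $\bar\lambda\le2/\kappa$.

A continuous family of maximizers is

$$z_\lambda(s_1)=\arctan(\lambda-1),\qquad z_\lambda(s_2)=\arccos0,$$

$$z_\lambda(s_3)=\arccos\big(1-\min\{2,(\lambda-2)_+/2\}\big),$$

with $z_\lambda=0$ at the absorbing states. Let $\mathcal F=\{f:f(s_1)=f(s_2)\}$. Taking $f=0$ at $s_1,s_2$ and $f=z_\lambda$ elsewhere shows that $\epsilon^2\le5(1-\gamma)\alpha$. Thus Theorem 3(ii) applies for small $\alpha$.

For the dual value, take $z_3=0$ and $z_1=z_2=\pm\arccos(1/2)$. At every $\lambda$, the Lagrangians of these two policies average to $H/2+3\kappa H\alpha/4$. This is a lower bound on $D(\Pi)$.

For the primal value, let $z=z_1=z_2$. Feasibility requires $\alpha_3u_3\ge\alpha(-\sin z)_+$, and $v_3\le-2u_3$. Therefore

$$\sum_l\alpha_lv_l\le\alpha\Big(\frac12+\cos z\,(1-\cos z)-|\sin z|\Big)\le\frac\alpha2.$$

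The last step is immediate if $\cos z\le0$, and otherwise follows from $1-\cos z\le|\sin z|$. We conclude that

$$D(\Pi)-P(\Pi)\ge\frac{\kappa H\alpha}4\ge\frac{\kappa}{40}\,\frac{\epsilon^2}{(1-\gamma)^2}.$$

The gap is positive, so Theorem 3 forces $\epsilon>0$. Take $\kappa_0=\kappa/40$ and let $\alpha$ be small. ∎

### E. Proof of Lemma 6

Let $v=(f_+-f_-)/2$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $i\in\{+,-,0\}$, write $\Delta_i(s)=\Delta_\lambda(s,f_i(s))$, and let $\varrho_i$ be the density of $\rho^{\pi_{f_i}}$ with respect to $\mu$.

Take an independent time $T$ with $\mathbb P(T\ge t)=\gamma^t$, and let $\omega_i$ be the law of $(s_T,a_T)$ under $\pi_{f_i}$. Then

$$\rho^{\pi_{f_i}}=(1-\gamma)\mu+\gamma\int p(\cdot|s,a)\,\omega_i(ds,da).\tag{11}$$

In particular, $1-\gamma\le\varrho_i\le C$.

We first bound the differences of these densities. Under $\pi_{f_0}$, put

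$$M=\sum_{t\le T}v(s_t)^\top\xi_t,\qquad N=\sum_{t\le T}|v(s_t)|^2.$$

Then $\mathbb EM=0$ and $\mathbb EN\le K:=C\|v\|^2/(1-\gamma)$. The stopped trajectory under $\pi_{f_\pm}$ has likelihood ratio $R_\pm=\exp(\pm M-N/2)$ relative to $\pi_{f_0}$.

The variables $R_\pm-1-\log R_\pm$ are nonnegative with mean $\mathbb EN/2$. Since $\log R_++\log R_-=-N$, it follows that $\mathbb E|R_++R_--2|\le2K$. Pinsker's inequality gives $\mathbb E|R_\pm-1|\le\sqrt K$. These total variation bounds pass to the marginals $\omega_i$. By (11) and (A1),

$$\|\varrho_+-\varrho_-\|_\infty\le2C\sqrt K,\qquad\|\varrho_++\varrho_--2\varrho_0\|_\infty\le2CK.\tag{12}$$

Next we bound the Bellman gaps. Lemma 1(i) and $\varrho_\pm\ge1-\gamma$ give $\int\Delta_\pm\,d\mu\le\Gamma_0$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\int|\Delta_+-\Delta_-|\,d\mu\le\sqrt G\int|v|\big(\sqrt{\Delta_+}+\sqrt{\Delta_-}\big)\,d\mu\le2\sqrt{G\Gamma_0}\,\|v\|.\tag{13}$$

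Write $\mathcal L_i=\mathcal L(\pi_{f_i},\lambda)$. Using Lemma 1(i) and regrouping terms,

$$\begin{aligned}(1-\gamma)\Big(\mathcal L_0-\frac{\mathcal L_++\mathcal L_-}2\Big)={}&\int\varrho_0\Big(\frac{\Delta_++\Delta_-}2-\Delta_0\Big)d\mu\\&+\frac14\int(\varrho_+-\varrho_-)(\Delta_+-\Delta_-)\,d\mu\\&+\frac14\int(\varrho_++\varrho_--2\varrho_0)(\Delta_++\Delta_-)\,d\mu.\end{aligned}$$

By (A2), the first term is at least $\tau(1-\gamma)\|v\|^2/2$. By (12) and (13), the other two are bounded in absolute value by

$$\sqrt{\frac{C^3G\,\Gamma_0}{1-\gamma}}\,\|v\|^2\qquad\text{and}\qquad\frac{C^2\,\Gamma_0}{1-\gamma}\,\|v\|^2.$$

The choice of $\Gamma_0$, together with $\tau\le G$ and $C\ge1$, makes each at most $\tau(1-\gamma)\|v\|^2/8$. Hence $\mathcal L_0-(\mathcal L_++\mathcal L_-)/2\ge\tau\|v\|^2/4$, as claimed. ∎

## References

[1] S. Paternain, M. Calvo-Fullana, L. F. O. Chamon, and A. Ribeiro, "Safe policies for reinforcement learning via primal-dual methods," arXiv:1911.09101.

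[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[3] S. Paternain, L. F. O. Chamon, M. Calvo-Fullana, and A. Ribeiro, "Constrained reinforcement learning has zero duality gap," *NeurIPS*, 2019.

[4] B. Zhang, S. Li, I. Hounie, O. Bastani, D. Ding, and A. Ribeiro, "Alignment of large language models with constrained learning," *NeurIPS*, 2025.

[5] "Risk-averse constrained reinforcement learning with optimized certainty equivalents," arXiv:2510.20199.

[6] D. Ding, K. Zhang, J. Duan, T. Başar, and M. R. Jovanović, "Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs," arXiv:2206.02346.

[7] E. A. Feinberg and A. Shwartz, "Constrained discounted dynamic programming," *Math. Oper. Res.*, 1996.

[8] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," arXiv:2102.11941.

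[9] E. A. Feinberg and A. Piunovskiy, "Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria," *SIAM J. Control Optim.*, 2019.

[10] S. Rozada, D. Ding, A. G. Marques, and A. Ribeiro, "Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs," arXiv:2408.10015.

[11] S. Zeng, T. T. Doan, and J. Romberg, "Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems," *NeurIPS*, 2023.

[12] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *J. Math. Anal. Appl.*, 1985.

[13] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, 1966.

[14] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces," *Math. Ann.*, 1968.

[15] G. E. Hinton, "Training products of experts by minimizing contrastive divergence," *Neural Comput.*, 2002.

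[16] K. Wang et al., "Conditional language policy: A general framework for steerable multi-objective finetuning," arXiv:2407.15762.

[17] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.
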